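\documentclass[a4paper,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\cs}{\mathcal{F}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\MCC}{\textsc{MCCEnum}}

\begin{document}

\title{Enumerating maximal consistent closed sets in modular closure systems with small
projective planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximal consistent closed sets in modular closure systems}
\institute{}
\maketitle

\begin{abstract}
Given an implicational base of a standard closure system and a graph of inconsistent pairs,
\MCC{} asks for the $N$ maximal consistent closed sets. It can be solved with polynomial
delay in distributive lattices, and in quasipolynomial time in atomistic modular ones. We
ask in which modular lattices it remains polynomial. We show that if the projective planes
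occurring as intervals have order at most a fixed $q$, then \MCC{} can be solved in
incremental-polynomial time, with total time $N^{q^2+q+1}$ times a polynomial in the input
size. This covers vector spaces of any dimension over a fixed finite field. Under ETH, the
exponent is optimal up to a constant factor. Under SETH, polynomial delay is impossible
already for vector spaces over $\F_2$. Finally, under a non-uniform almost-everywhere form of
ETH, an interval-closed class of modular lattices has an output-polynomial algorithm if and
only if its projective geometries do not have arbitrarily large rank and order at the same
time.
\end{abstract}

\section{Introduction}

This paper is about closure systems equipped with a graph whose edges are inconsistent pairs.
The closure system is given by an implicational base, and the task is to list the maximal
closed sets containing no edge. Nourine and Vilmin \cite{nv} named this problem \MCC{}. We
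write $\ell$ for the size of the input and $N$ for the number of solutions.

Without implications, the solutions are the maximal independent sets of a graph, and they
can be listed with polynomial delay \cite{jyp}. This extends to distributive closure systems
\cite{kss,ho}. In general there is no output-polynomial algorithm unless
$\mathsf{P}=\mathsf{NP}$ \cite{nv}. Modular lattices are the natural next step after
distributive ones, and inconsistent pairs are used there to represent modular semilattices
\cite{hn}. Nourine and Vilmin solve \MCC{} by computing the minimal sets with inconsistent
closure and dualizing this hypergraph. The method is incremental-polynomial when the
Carath\'eodory number is bounded, and takes time $(N+\ell)^{O(\log^3(N+\ell))}$ in atomistic
modular lattices. The Carath\'eodory number of a vector space is its dimension, so only the
second bound applies to vector spaces, even over $\F_2$. For the related problem of listing
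the maximal subspaces contained in a given set of vectors, the recent algorithm of Bernasconi
et al.\ \cite{enclosed} is also quasipolynomial.

If the inconsistent sets may be larger than pairs, there are obstacles already in Boolean
lattices. Kobayashi, Kurita and Wasa \cite{kkw} proved that hypergraph dualization is not
output-polynomial under the Exponential Time Hypothesis (ETH). Mary \cite{mary} adapted
their reduction to hyperedges of bounded size, and excluded polynomial delay for size four
under the Strong ETH (SETH). Pairs are thus a special case, and we ask how far their
tractability extends: \emph{in which modular closure systems is \MCC{} polynomial, and with
which exponent of $N$?}

Our answer is in terms of the projective geometries that occur as intervals. We begin with two
lower bounds. Under SETH, subspace lattices over $\F_q$ admit no algorithm in time
$N^c\poly(\ell)$ with $c<(q+3)/2$, so polynomial delay fails over every finite field. Under
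ETH, subgroup lattices of abelian $p$-groups require an exponent $\Omega(p^2)$.

Our main result is an algorithm that matches the second bound. For fixed $q$, it solves \MCC{}
in incremental-polynomial time, and in total time $N^{q^2+q+1}\poly(\ell)$, in every modular
closure system whose projective planes have order at most $q$. The exponent is the number of
lines of a plane of order $q$. Neither atomisticity nor a bound on the Carath\'eodory number
is needed. The same method gives incremental-polynomial algorithms for biatomic atomistic
convex geometries and, over a fixed field, for the problem of \cite{enclosed}. Finally, under a
stronger form of ETH stated below, we determine all interval-closed classes of modular
lattices in which \MCC{} is output-polynomial.

Section~\ref{sec:prelim} fixes the notation and the hypotheses. Sections~\ref{sec:field}
and~\ref{sec:groups} contain the lower bounds. Section~\ref{sec:split} describes the
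algorithm, and Section~\ref{sec:modular} applies it to modular closure systems.
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Ground sets, lattices and modules are finite, and $[m]=\{1,\dots,m\}$. A \emph{closure
system} over $X$ is a family $\cs\subseteq 2^X$ that contains $X$ and is closed under
intersection. Its members are the \emph{closed sets}, and $\phi(Y)$ is the least closed set
containing $Y$. Ordered by inclusion, $\cs$ is a lattice with join $F\vee F'=\phi(F\cup F')$.
We put $n=|X|$.

As in \cite{nv}, every closure system is assumed to be \emph{standard}: $\emptyset$ is closed,
and so is $x_*=\phi(x)\setminus\{x\}$ for each $x\in X$. Then $x_*$ is the only lower cover
of $\phi(x)$, and $X$ corresponds to the join-irreducible elements of $\cs$. Every lattice
comes from a standard closure system, unique up to renaming, and we identify the two.

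An \emph{implicational base} of $\cs$ is a set $\Sigma$ of implications $A\to B$ such that the
closed sets are exactly the sets that contain $B$ whenever they contain $A$. From $\Sigma$,
closures are computed in polynomial time. Given a graph $G_c$ on $X$, a set is
\emph{consistent} if it contains no edge of $G_c$.

\begin{itemize}
\item[] \textsc{Maximal Consistent Closed Sets Enumeration} (\MCC)
\item[] \textbf{Input:} A base $\Sigma$ of a standard closure system over $X$, a graph $G_c$
on $X$.
\item[] \textbf{Output:} The inclusion-wise maximal consistent closed sets, called
\emph{solutions}.
\end{itemize}

An algorithm is \emph{output-polynomial} if it runs in time $\poly(N+\ell)$. It is
\emph{incremental-polynomial} if, after $i$ outputs, it finds another solution or stops within
time $\poly(i+\ell)$. It has \emph{polynomial delay} if this time is $\poly(\ell)$. A class of
closure systems \emph{admits exponent} $c\geq 0$ if \MCC{} can be solved on it in total time
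$N^c\poly(\ell)$, where the polynomial may depend on the class. Polynomial delay gives
exponent $1$.

A lattice is \emph{modular} if $F\subseteq F''$ implies
$F\vee(F'\cap F'')=(F\vee F')\cap F''$. In this case the intervals $[F\cap F',F']$ and
$[F,F\vee F']$ are isomorphic for all $F,F'$. A \emph{projective geometry of rank} $d\geq1$ is
a directly indecomposable complemented modular lattice of height $d$. It is a \emph{projective
plane} if $d=3$. We write $L(d,q)$ for the lattice of subspaces of $\F_q^d$. The following
facts are classical.

\begin{theorem}[see \cite{birkhoff,gratzer}]
\label{thm:classical}
\begin{enumerate}
\item A modular lattice whose bottom is a meet of co-atoms is a direct product of projective
geometries.
\item A projective geometry of rank $d\geq3$ has an \emph{order} $q\geq2$. Its intervals of
height $3$ are projective planes of order $q$, each with $q^2+q+1$ atoms and as many co-atoms.
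If $d\geq4$, then $q$ is a prime power and the geometry is isomorphic to $L(d,q)$.
\end{enumerate}
\end{theorem}

Our hard instances are lattices of submodules. Let $R$ be a field $\F_q$ or a ring $\Z/p^2\Z$
with $p$ prime, and let $V=R^k\oplus R^m$. The ground set consists of the nonzero cyclic
submodules $Ru$, and a submodule is identified with the set of those it contains. This closure
system is modular. It is standard because each $Ru$ has a unique maximal submodule. The
implications $\{Ru,Ru'\}\to\{R(u+\lambda u')\}$, for $\lambda\in R$ and $u+\lambda u'\neq0$,
form a base of size $\poly(|V|)$. We write $\pi$ for the projection of $V$ onto $R^k$, and call
the vectors $(0,z)$ \emph{vertical}. For a matrix $A\in R^{m\times k}$ with rows $A_i$, we put
$\gr(A)=\{(x,Ax)\mid x\in R^k\}$.

We use three hypotheses.
\begin{itemize}
\item SETH \cite{ip}: for each $\varepsilon>0$ there is $r$ such that satisfiability of
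$r$-CNFs on $v$ variables cannot be decided in time $O(2^{(1-\varepsilon)v})$.
\item ETH \cite{ip}, through the following consequence of the sparsification lemma \cite{ipz}
and the linear reductions of \cite{gjs}: there is $\gamma>0$ such that $3$-colourability of
$v$-vertex graphs of maximum degree $4$ cannot be decided in time $O(2^{\gamma v})$.
\item \emph{Non-uniform almost-everywhere ETH}: there is $\gamma>0$ such that, for all large
$v$, Boolean circuits deciding $3$-colourability of $v$-vertex graphs have size at least
$2^{\gamma v}$. This stronger assumption is used only in Theorem~\ref{thm:dichotomy}.
\end{itemize}

All our reductions end with the usual \emph{time-out argument}. Suppose that an instance of a
decision problem is positive exactly when some solution has a certain easily tested property,
and that negative instances have at most $N_0$ solutions. We run the enumeration algorithm for
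the time that it is allowed on instances with at most $N_0$ solutions. If it has not stopped,
the instance is positive. Otherwise we inspect its output.

\section{Subspace lattices over a fixed field}
\label{sec:field}

We show that polynomial delay does not extend from distributive lattices to vector spaces.
Truth assignments will be encoded by subspaces $\gr(A)$, and those falsifying a clause will be
contained in a few large consistent subspaces. To control the other solutions, we arrange that
a vertical vector is compatible with only a few clauses. This idea is adapted from the
labelling in the reduction of \cite{kkw}, as presented in \cite{mary}. Since we can only forbid
pairs, we need the following variant of the subspace designs of \cite{gx}.

\begin{lemma}
\label{lem:design}
Fix a prime power $q$. Given $m,M\geq1$, one can compute in time $q^{O(m)}M^{O(1)}$ subspaces
$K_1,\dots,K_M$ of $\F_q^m$, of codimension at most
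$s=\lceil 2m/(q+3)+\log_qM\rceil+1$, with neither of the following configurations:
\begin{enumerate}
\item[(a)] a nonzero vector and $q+1$ distinct indices $j$ such that the vector lies in each
$K_j$;
\item[(b)] a $2$-dimensional subspace $L$, with $1$-dimensional subspaces $L_0,\dots,L_q$, and
distinct indices $j,j_0,\dots,j_q$ such that $L\subseteq K_j$ and $L_i\subseteq K_{j_i}$ for
all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the $K_j$ be the kernels of independent uniformly random $s\times m$ matrices. The expected
number of configurations is at most
\[
q^mM^{q+1}q^{-(q+1)s}+q^{2m}M^{q+2}q^{-(q+3)s}\leq q^{-(q+1)}+q^{-(q+3)}<1 .
\]
A given configuration occurs exactly when certain rows vanish on certain subspaces. The rows
are independent, so its probability is easy to compute after some rows have been fixed. We fix
the $sM$ rows one at a time, choosing among the $q^m$ values one that minimizes the conditional
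expectation. At the end no configuration occurs.
\qed
\end{proof}

Fix $q$ and integers $r$ and $k\geq2$. Let $\psi$ be an $r$-CNF on $v$ variables with no
repeated or tautological clause. Put $b=\lfloor k\log_2q\rfloor$ and $m=\lceil v/b\rceil$.
Split the variables into $m$ blocks of size at most $b$, and fix a surjection
$\F_q^k\to\{0,1\}^b$. Then a matrix $A\in\F_q^{m\times k}$ encodes an assignment, one block per
row, and every assignment is encoded.

A \emph{violation} $j$ consists of a clause, the set $I_j$ of the at most $r$ rows holding its
variables, and values $(a_{j,i})_{i\in I_j}$ of these rows that falsify it. The number $M$ of
violations is polynomial in $v$. In $V=\F_q^k\oplus\F_q^m$, let
\[
C_j=\{(x,y)\mid y_i=a_{j,i}\,x\text{ for all }i\in I_j\}.
\]
Thus $A$ encodes a model of $\psi$ if and only if $\gr(A)$ is contained in no $C_j$.

Take the subspaces $K_j$ of Lemma~\ref{lem:design}, and replace each by its subspace of vectors
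vanishing on $I_j$. This creates no configuration (a) or (b). Now $K_j$ has codimension at most
$s+r$, and $0\oplus K_j\subseteq C_j$. For $z\neq0$ put $J(z)=\{j\mid z\in K_j\}$. The graph
$G_c$ has two kinds of edges:
\begin{itemize}
\item $\F_q(0,z)$ and $\F_q(0,z')$, when $z,z'$ are independent and $J(z)\cap J(z')=\emptyset$;
\item $\F_q(0,z)$ and $\F_qu$, when $u$ is not vertical and lies in no $C_j$ with $j\in J(z)$.
\end{itemize}

A \emph{blocker} is a subspace $\gr(A)+(0\oplus K_j)$ with $\gr(A)\subseteq C_j$. It is
contained in $C_j$ and its vertical vectors form $0\oplus K_j$, so it is consistent. It is
determined by $j$ and a linear map $\F_q^k\to\F_q^m/K_j$. Hence there are at most
$Mq^{k(s+r)}$ blockers.

\begin{lemma}
\label{lem:blocker}
A consistent subspace $W$ of dimension at least $2$ that has a nonzero vertical vector is
contained in a blocker.
\end{lemma}

\begin{proof}
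Let $K=\{z\mid(0,z)\in W\}$, and choose a nonzero $z\in K$ with $|J(z)|$ minimum. We first show
that $K\subseteq K_j$ for every $j\in J(z)$. Let $z'\in K$ be independent of $z$, and let $L$
be their span. By consistency, $L$ is contained in some $K_j$. Suppose that each
$1$-dimensional subspace $L_i$ of $L$ lies in some $K_{j_i}$ that does not contain $L$. Any two
of the $L_i$ span $L$, so the indices $j,j_0,\dots,j_q$ are distinct, and we have configuration
(b). Therefore some nonzero $z''\in L$ satisfies $J(z'')=J(z)\cap J(z')$. The choice of $z$
gives $J(z)\subseteq J(z')$, as claimed.

By consistency, each vector of $W$ that is not a multiple of $(0,z)$ lies in some $C_j$ with
$j\in J(z)$. Such vectors exist, so $J(z)\neq\emptyset$, and the multiples of $(0,z)$ are
covered as well. As configuration (a) does not occur, $|J(z)|\leq q$. A union of at most $q$
proper subspaces of $W$ has fewer than $|W|$ elements. Hence $W\subseteq C_j$ for some
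$j\in J(z)$.

Write $W=W'\oplus(0\oplus K)$. The map $\pi$ is injective on $W'$ and $\pi(C_j)=\F_q^k$, so $W'$
extends to a subspace $\gr(A)$ of $C_j$. Since $K\subseteq K_j$, we get
$W\subseteq\gr(A)+(0\oplus K_j)$.
\qed
\end{proof}

\begin{theorem}
\label{thm:seth}
Assume SETH and let $q$ be a prime power. The class of the lattices $L(d,q)$, $d\geq1$, admits
no exponent $c<(q+3)/2$. In particular, \MCC{} cannot be solved on it with polynomial delay.
\end{theorem}

\begin{proof}
Every $\gr(A)$ is consistent, since it has no nonzero vertical vector. If $A$ encodes a model,
then $\gr(A)$ is a solution. Indeed, a larger consistent subspace would have a nonzero vertical
vector, and would lie in some $C_j$ by Lemma~\ref{lem:blocker}.

Suppose that $\psi$ is unsatisfiable. A subspace without nonzero vertical vector lies in some
$\gr(A)$, and hence in a blocker. By Lemma~\ref{lem:blocker}, every solution is then a blocker
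or is spanned by one vertical vector. So there are at most $N_0=q^m+Mq^{k(s+r)}$ solutions.

Since $b\geq(k-1)\log_2q$, we have $m\log_2q\leq v/(k-1)+O(1)$. The instance is therefore built
in time $2^{O(v/k)}\poly(v)$, and
\[
N_0\leq2^{\left(\frac{2}{q+3}+O(1/k)\right)v}\poly(v).
\]
If the class admits exponent $c$, the time-out argument decides $\psi$ in time
$2^{(2c/(q+3)+O(1/k))v}\poly(v)$. The constant in $O(1/k)$ does not depend on $r$. When
$c<(q+3)/2$, a single large value of $k$ thus contradicts SETH.
\qed
\end{proof}

\section{Subgroup lattices of abelian $p$-groups}
\label{sec:groups}

We now prove a quadratic lower bound on the exponent. We start with a construction that works
for both kinds of rings $R$, as we will need it again in Section~\ref{sec:modular}. The
\emph{residue} of $x\in R^k$ is its reduction modulo $p$ if $R=\Z/p^2\Z$, and $x$ itself if $R$
is a field. By a \emph{hyperplane} we mean a linear hyperplane of the space of residues.

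A \emph{test} is a tuple $(x,i,x',i',P)$, where $x,x'\in R^k$ have independent residues,
$i,i'\in[m]$ and $P\subseteq R^2$. We say that it \emph{reads} the rows $i$ and $i'$. It puts in
$G_c$ the edges between $R(x,y)$ and $R(x',y')$ for all $y,y'$ with $(y_i,y'_{i'})\notin P$. A
matrix $A$ \emph{passes} the test if $(A_ix,A_{i'}x')\in P$. The test is \emph{rigid} if no
section $\{\alpha\mid(\alpha,\beta)\in P\}$ or $\{\beta\mid(\alpha,\beta)\in P\}$ contains a
coset of a nonzero ideal of $R$.

\begin{lemma}
\label{lem:tests}
Let $G_c$ be defined by rigid tests. Assume that, for each hyperplane, the tests with both
residues in this hyperplane read at most $h$ rows in total.
\begin{enumerate}
\item Some solution $W$ has $\pi(W)=R^k$ if and only if some matrix passes all tests.
\item At most $|R|^{k(k+h)}$ solutions $W$ have $\pi(W)\neq R^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
A submodule projects onto $R^k$ exactly when it contains some $\gr(A)$, and $\gr(A)$ is
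consistent exactly when $A$ passes all tests. This proves the first statement.

Let $W$ be a solution with $Y=\pi(W)\neq R^k$. Call a test \emph{active} if both its vectors lie
in $Y$, and let $I$ be the set of rows read by active tests. Vectors whose residues form a basis
generate $R^k$, so the residues of $Y$ lie in a hyperplane. Hence $|I|\leq h$.

Let $Z$ be the set of vectors of $R^m$ that vanish on $I$. Adding $0\oplus Z$ to $W$ changes
neither $Y$ nor the values read by active tests. It therefore preserves consistency, and
$0\oplus Z\subseteq W$ by maximality. Conversely, let $(0,z)\in W$ and let $(x,i,x',i',P)$ be
active. Choose $(x,y)$ and $(x',y')$ in $W$. Then $(y_i+\lambda z_i,y'_{i'})\in P$ for all
$\lambda\in R$, so $z_i=0$ by rigidity. Symmetrically, $z_{i'}=0$.

Thus the vertical vectors of $W$ form exactly $0\oplus Z$, and $W$ is determined by $Y$ and a
homomorphism $Y\to R^I$. As $Y$ has $k$ generators, there are at most $|R|^{k^2}$ choices for
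$Y$ and $|R|^{kh}$ for the homomorphism.
\qed
\end{proof}

A random pair of vectors over $\F_p$ lies in a given hyperplane with probability $1/p^2$. This
is where the quadratic bound comes from.

\begin{lemma}
\label{lem:ports}
Fix a prime $p$. For all large $k$, there are $k^2$ pairs $(x_c,x'_c)$ of vectors of $\F_p^k$
such that any four pairs consist of eight independent vectors, and each hyperplane contains at
most $2k^2/p^2$ pairs.
\end{lemma}

\begin{proof}
Choose the vectors independently and uniformly. The first condition fails with probability at
most $k^8p^{8-k}$. By the Chernoff bound, the second fails with probability at most
$p^ke^{-k^2/(3p^2)}$. Both tend to $0$.
\qed
\end{proof}

\begin{theorem}
\label{thm:eth}
Assume ETH. There is $\delta>0$ such that, for every odd prime $p$, the class of subgroup
lattices of the groups $(\Z/p^2\Z)^d$, $d\geq1$, does not admit exponent $\delta p^2$.
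\end{theorem}

\begin{proof}
Let $R=\Z/p^2\Z$. Fix $k\geq20$ and pairs as in Lemma~\ref{lem:ports}, and lift their vectors to
$R^k$. Below, the terms $O(1)$ depend on $p$ and $k$ only. Put $b=\lfloor\log_3p\rfloor$, so that
$b\geq1$ and $\log_2p<4b$. Fix a surjection $(\chi_1,\dots,\chi_b)\colon\F_p\to[3]^b$.

Let $\Gamma$ be a graph with $v$ vertices and maximum degree $4$. It has at most $2v$ edges. We
label them in turn by elements of $[k^2]$, each time taking a least used label among those
absent from the at most six adjacent edges. Each label is used at most $2v/(k^2-6)+1$ times. An
edge with label $c$ gives the \emph{port} $x_c$ to one of its ends and the port $x'_c$ to the
other. The \emph{type} of a vertex is its set of ports. There are $O(1)$ types, and each consists
of at most four vectors with independent residues.

We extend each type to a basis of $R^k$ and select $k-4$ of the added vectors. We distribute the
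vertices of this type among rows of their own, with $(k-4)b$ vertices in each row but the last.
Within a row, the vertices receive distinct positions $(e,r)$, where $e$ is a selected vector
and $r\in[b]$. The number of rows is $m\leq v/((k-4)b)+O(1)$. A matrix $A$ gives to the vertex in
row $i$ and position $(e,r)$ the colour $\chi_r(A_ie\bmod p)$.

Consider an edge giving the ports $x,x'$ to its ends. Let these ends be in rows $i,i'$ and
positions $(e,r),(e',r')$. We introduce the two tests
\[
(x,\;i,\;x',\;i',\;\{(0,0)\})\qquad\text{and}\qquad(x+pe,\;i,\;x'+pe',\;i',\;P),
\]
where $P=\{(p\alpha,p\beta)\mid\alpha,\beta\in\F_p,\ \chi_r(\alpha)\neq\chi_{r'}(\beta)\}$. Their
sections have fewer than $p$ elements, so they are rigid. Note that the two tests have the same
residues.

If $A$ passes the first test, then $A_i(x+pe)=pA_ie$ and $A_{i'}(x'+pe')=pA_{i'}e'$. It then
passes the second exactly when the two ends get different colours. Conversely, every colouring
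is given by a matrix whose rows vanish on the ports of their type, because a row can be
prescribed freely on a basis. Hence some matrix passes all tests if and only if $\Gamma$ is
$3$-colourable.

Next we bound $h$. A hyperplane contains the pairs of at most $2k^2/p^2$ labels. These labels are
carried by at most $5v/p^2+O(1)$ edges, which have at most $10v/p^2+O(1)$ ends. If a test of an
edge with label $c$ reads a row, then the type of this row contains $x_c$ or $x'_c$. So every
vertex of the row is an end of an edge with label $c$. We can therefore apply
Lemma~\ref{lem:tests} with $h=10v/(p^2(k-4)b)+O(1)$. If $\Gamma$ is not $3$-colourable, there are
at most $N_0=p^{2k(k+h)}$ solutions. Moreover,
\[
\log_2N_0\leq\frac{100\,v}{p^2}+O(1),\qquad
\log_2|V|=2(k+m)\log_2p\leq\frac{8v}{k-4}+O(1).
\]

If the class admits exponent $\delta p^2$, the time-out argument decides $3$-colourability of
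$\Gamma$ in time $O(2^{(100\delta+C/k)v})$, where $C$ depends on the algorithm but not on $k$.
For $\delta\leq\gamma/200$ and $k$ large, this contradicts ETH.
\qed
\end{proof}

\section{Splittings with bounded size}
\label{sec:split}

We turn to algorithms. The minimal sets with inconsistent closure, which are the keys used in
\cite{nv}, are too numerous for our purpose.

\begin{example}
In $L(d,2)$, let $G_c$ have a single edge $uu'$. The solutions are the hyperplanes that do not
contain both $u$ and $u'$, so $N\leq n=2^d-1$. On the other hand, every basis with sum $u$ is a
minimal set with inconsistent closure, and there are $n^{\Omega(\log n)}$ such bases.
\end{example}

We will instead derive new solutions from known ones, in the manner of the consensus method for
prime implicants \cite{quine}. For Boolean lattices, the argument below is that of Gilmore's
criterion for conformal hypergraphs (see \cite{berge}), whose extension to larger hyperedges
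underlies the algorithm of Eiter and Gottlob \cite{eg}. To carry it over to closure systems we
need the following property, a form of join-hull commutativity \cite{kw}:
\begin{equation}
\label{eq:J}
D\vee W=\bigcup_{w\in W}\phi(D\cup\{w\})\quad
\text{for all closed sets $D$ and $W\neq\emptyset$.}
\tag{J}
\end{equation}

A \emph{splitting of size $t$} of a closed set $W$ is a list $H_1,\dots,H_t$ of closed proper
subsets of $W$, together with a set $T$ of at most three elements, such that
\begin{itemize}
\item for all $w,w'\in W$, some $H_i$ contains both $w$ and $w'$;
\item $W=\phi((H_1\cap\dots\cap H_t)\cup T)$.
\end{itemize}

\begin{lemma}
\label{lem:consensus}
Let $\cs$ satisfy \eqref{eq:J}, and let $H_1,\dots,H_t,T$ be a splitting of $W$. If
$B_i\supseteq H_i$ is a consistent closed set for each $i\in[t]$, then
$\phi((B_1\cap\dots\cap B_t)\cup T)$ is consistent and contains $W$.
\end{lemma}

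\begin{proof}
Let $D=B_1\cap\dots\cap B_t$. Since $D$ contains $H_1\cap\dots\cap H_t$ and $T\subseteq W$, we
have $\phi(D\cup T)=D\vee W$. Let $x,x'\in D\vee W$. By \eqref{eq:J}, there are $w,w'\in W$ with
$x\in\phi(D\cup\{w\})$ and $x'\in\phi(D\cup\{w'\})$. Choose $H_i$ containing $w$ and $w'$. The
closed set $B_i$ contains $D$, $w$ and $w'$, hence also $x$ and $x'$. So $xx'$ is not an edge.
\qed
\end{proof}

\begin{example}
In the Boolean lattice on $\{1,2,3\}$, the sets $12$, $13$, $23$ with $T=123$ split the top. In
$L(3,2)$, the three coordinate subspaces of dimension $2$ do not give a splitting. They are all
consistent when the only edge joins $e_1+e_2$ and $e_1+e_3$, while the whole space is not. A
splitting of the top needs all seven lines of the Fano plane.
\end{example}

To \emph{complete} a consistent closed set $F$, we scan the elements $x\in X$ and replace $F$ by
$\phi(F\cup\{x\})$ whenever this set is consistent. The result is a solution containing $F$. The
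algorithm keeps a list of solutions. Each completion that is not yet in the list is appended and
output. Given $s$ and $t$, it has two steps.
\begin{enumerate}
\item For each $T\subseteq X$ with $|T|\leq s$, complete $\phi(T)$ if it is consistent.
\item For each $t$-tuple $(B_1,\dots,B_t)$ of listed solutions, including those appended during
this step, and each $T\subseteq X$ with $|T|\leq3$, complete
$\phi((B_1\cap\dots\cap B_t)\cup T)$ if it is consistent.
\end{enumerate}

\begin{theorem}
\label{thm:algo}
Let $\cs$ satisfy \eqref{eq:J}. Assume that each closed set is the closure of at most $s$
elements or has a splitting of size at most $t$. Then the algorithm solves \MCC{} in time
$((n+1)^s+tN^t)\poly(\ell)$. For fixed $s$ and $t$, it is incremental-polynomial.
\end{theorem}

\begin{proof}
Suppose that some consistent closed set is contained in no member of the final list, and let $W$
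be a minimal one. Because of Step~1, $W$ is not the closure of at most $s$ elements. So it has a
splitting $H_1,\dots,H_t,T$, where we repeat a member if necessary. Each $H_i$ is consistent and
smaller than $W$, so it lies in a listed solution $B_i$. By Lemma~\ref{lem:consensus}, Step~2
applied to $(B_1,\dots,B_t)$ and $T$ produces a solution containing $W$, a contradiction. Hence
each solution is contained in a listed one, and is equal to it by maximality.

We store the solutions in a trie, and treat the tuples by increasing largest index in the list.
Each tuple is treated once, in time $t\,\poly(\ell)$. As long as the list has at most $i$ members,
at most $i^t$ tuples have been treated. Both time bounds follow.
\qed
\end{proof}

We close this section with two applications. A closure system is \emph{atomistic} if its
singletons are closed. It is then \emph{biatomic} if, for nonempty closed sets $D$ and $W$, each
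element of $D\vee W$ lies in $\phi(\{u,w\})$ for some $u\in D$ and $w\in W$. An element $e$ of a
closed set $W$ is \emph{extreme} if $W\setminus\{e\}$ is closed. In a \emph{convex geometry},
each closed set is the closure of its extreme elements \cite{ej}.

\begin{corollary}
\label{cor:convex}
In biatomic atomistic convex geometries, \MCC{} can be solved in incremental-polynomial time,
with total time $N^3\poly(\ell)$.
\end{corollary}

\begin{proof}
Biatomicity gives \eqref{eq:J}. If $W$ has three distinct extreme elements $e_1,e_2,e_3$, then
the sets $W\setminus\{e_i\}$ and $T=\{e_1,e_2,e_3\}$ form a splitting. Otherwise $W$ is the
closure of at most two elements.
\qed
\end{proof}

This class has unbounded Carath\'eodory number. For instance, it contains the closure system of
union-closed families of nonempty subsets of $[k]$, in which the $k$ singletons form a minimal
generator of $[k]$.

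The second application is the \textsc{Maximal Enclosed Space Enumeration} problem of
\cite{enclosed}. There, single vectors are forbidden rather than pairs, and the ambient space is
not listed.

\begin{corollary}
Fix a prime power $q$. Given a list $S\subseteq\F_q^d$ containing $0$, the $N$ maximal subspaces
contained in $S$ can be enumerated in incremental-polynomial time, with total time
$N^{q+1}\poly(|S|+d)$.
\end{corollary}

\begin{proof}
Call a subspace consistent if it is contained in $S$. This is tested by counting the members of
$S$ that it contains. Run the algorithm with $s=1$ and $t=q+1$, taking spans as closures and
drawing elements from $S$.

The proof of Theorem~\ref{thm:algo} changes in one place. The minimal subspace $W$ has dimension
at least $2$. Choose a subspace $U$ of codimension $2$ in $W$, and two vectors $T$ that span $W$
together with $U$. The $q+1$ hyperplanes $H_i$ of $W$ through $U$ cover $W$, and lie in listed
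solutions $B_i$. With $D=\bigcap_iB_i$, the span of $D\cup T$ is
$D+W=\bigcup_i(D+H_i)\subseteq\bigcup_iB_i\subseteq S$.
\qed
\end{proof}

\section{Modular closure systems}
\label{sec:modular}

We show that the splittings needed in a modular closure system are supplied by its intervals of
height $3$. First we check \eqref{eq:J}. This property belongs to the geometric description of
modular lattices \cite{hpr}, and we include its short proof.

\begin{proposition}
\label{prop:J}
Every modular closure system satisfies \eqref{eq:J}.
\end{proposition}

\begin{proof}
Let $x\in D\vee W$. We may assume that $x\notin D$. Put $E=D\vee\phi(x)$. By modularity,
$E=D\vee(W\cap E)$, so $E$ is the join of the sets $D\vee\phi(w)$ with $w\in W\cap E$. These sets
lie in $[D,E]$. This interval is isomorphic to $[D\cap\phi(x),\phi(x)]$, which has the single
co-atom $x_*$. So one of these sets is $E$, and it contains $x$.
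\qed
\end{proof}

\begin{lemma}
\label{lem:plane}
Let $\cs$ be modular, and let $[U,W]$ be an interval of height $3$ whose co-atoms
$H_1,\dots,H_t$ have intersection $U$. Then $H_1,\dots,H_t$ and a suitable $T$ form a splitting
of $W$.
\end{lemma}

\begin{proof}
Let $w\in W$. If $w\notin H_i$, then $H_i\vee\phi(w)=W$ covers $H_i$. By modularity $\phi(w)$
covers $H_i\cap\phi(w)$, which is therefore $w_*$. Thus $w_*\subseteq H_i$, whether or not $w$
belongs to $H_i$. It follows that $w_*\subseteq U$. By modularity again, $U\vee\phi(w)$ has height
at most $1$ in $[U,W]$.

For $w,w'\in W$, the join $U\vee\phi(w)\vee\phi(w')$ thus has height at most $2$ in $[U,W]$, and
lies in some $H_i$. For $T$, take one new element at each of the three steps of a maximal chain
from $U$ to $W$.
\qed
\end{proof}

Let $d\geq2$ and $q\geq1$ be integers. We call a modular closure system \emph{$(d,q)$-bounded} if
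each interval that is a projective geometry of rank greater than $d$ has order at most $q$. By
Theorem~\ref{thm:classical}, being $(2,q)$-bounded means that the projective planes occurring as
intervals have order at most $q$. For $q=1$, it means that there is no such plane.

\begin{lemma}
\label{lem:structure}
In a $(d,q)$-bounded modular closure system, each closed set $W$ is the closure of at most $2d$
elements or has a splitting of size at most $q^2+q+1$.
\end{lemma}

\begin{proof}
Assume that $W\neq\emptyset$, and let $W_0$ be the intersection of the lower covers of $W$. By
Theorem~\ref{thm:classical}, $[W_0,W]$ is a product of projective geometries. Each factor is
isomorphic to an interval of $\cs$ with top $W$.

Suppose that there are at least three factors. Taking a co-atom in three of them and the top in
the others gives $U$ such that $[U,W]$ is Boolean of height $3$. Lemma~\ref{lem:plane} yields a
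splitting of size $3\leq q^2+q+1$.

Suppose that some factor has rank greater than $d$. Then it has rank at least $3$ and order at
most $q$. So some $[U,W]$ is a projective plane of order at most $q$, and Lemma~\ref{lem:plane}
yields a splitting of size at most $q^2+q+1$.

In the remaining case, $[W_0,W]$ has height at most $2d$. Hence $W=\phi(W_0\cup T)$ for some $T$
with $|T|\leq2d$. If $\phi(T)\neq W$, then some lower cover of $W$ contains $T$. It also contains
$W_0$, which is impossible. So $W=\phi(T)$.
\qed
\end{proof}

Proposition~\ref{prop:J} and Lemma~\ref{lem:structure} allow us to apply Theorem~\ref{thm:algo}
with $s=2d$ and $t=q^2+q+1$. This proves our main result.

\begin{theorem}
\label{thm:main}
Fix $d\geq2$ and $q\geq1$. In $(d,q)$-bounded modular closure systems, \MCC{} can be solved in
incremental-polynomial time, with total time $N^{q^2+q+1}\poly(\ell)$. In particular, this holds
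in modular closure systems in which every projective plane occurring as an interval has order at
most $q$.
\end{theorem}

\begin{corollary}
\label{cor:classes}
For fixed $q$, the bounds of Theorem~\ref{thm:main} hold in the following cases:
\begin{itemize}
\item $\cs$ is a product of subspace lattices over fields with at most $q$ elements;
\item $\cs$ is the subgroup lattice of an abelian group whose order has no prime factor greater
than $q$.
\end{itemize}
Under ETH, every exponent admitted by the class of $(2,q)$-bounded modular closure systems is
$\Omega(q^2)$.
\end{corollary}

\begin{proof}
In both cases, an interval of height $2$ has at most $q+1$ atoms. A plane of order $q'$ contains
such an interval with $q'+1$ atoms, so $\cs$ is $(2,q)$-bounded. For the last statement, let
$q\geq3$ and apply Theorem~\ref{thm:eth} to an odd prime $p$ with $q/2<p\leq q$.
\qed
\end{proof}

\begin{remark}
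Letting $d$ and $q$ grow gives time $(N+\ell)^{O(\log n/\log\log n)}$ in every modular closure
system. Indeed, the atoms of an interval $[U,W]$ have the form $\phi(U\cup\{x\})$, so there are at
most $n$ of them. A geometry of rank greater than $d$ and order greater than $q$ has more than
$q^d$ atoms. Hence $\cs$ is $(d,q)$-bounded whenever $q^d\geq n$. For large $n$, we use
Theorem~\ref{thm:algo} with $q=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and
$d=\lceil\log_qn\rceil$.
\end{remark}

It remains to see that Theorem~\ref{thm:main} covers all the tractable interval-closed classes. A
class of lattices is \emph{interval-closed} if it contains every lattice isomorphic to an interval
of one of its members.

\begin{theorem}
\label{thm:dichotomy}
Let $\mathcal{C}$ be an interval-closed class of modular lattices. If $\min(d,q)$ is bounded over
the lattices $L(d,q)$ in $\mathcal{C}$, then \MCC{} is incremental-polynomial on $\mathcal{C}$.
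Otherwise, assuming non-uniform almost-everywhere ETH, it is not output-polynomial on
$\mathcal{C}$.
\end{theorem}

\begin{proof}
If $k\geq3$ is a bound on $\min(d,q)$, then all members of $\mathcal{C}$ are $(k,k)$-bounded by
Theorem~\ref{thm:classical}, and Theorem~\ref{thm:main} applies.

Suppose that there is no bound, and fix $k\geq2$. As $\mathcal{C}$ is interval-closed, it contains
$L(k+k^2,q)$ for infinitely many $q\geq k^3$. For such a $q$, put $b=\lfloor\log_3(q-1)\rfloor$
and $v=k^3b$. We use tests with $R=\F_q$ and $m=k^2$.

Let $\Gamma$ be a graph on $v$ vertices. Split its vertices into $k^3$ blocks of size $b$, and
encode the $3^b<q$ colourings of a block by distinct elements of $\F_q$. Assign to each block $a$ a
row $i(a)$, with $k$ blocks per row, and a vector $x_a=(1,\alpha_a,\dots,\alpha_a^{k-1})$, where
the $\alpha_a\in\F_q$ are distinct. Any $k$ of these vectors form a basis. For any two blocks
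$a\neq a'$, introduce the test $(x_a,i(a),x_{a'},i(a'),P)$, where $P$ consists of the pairs that
encode a proper colouring of the subgraph induced by the two blocks. The tests are rigid, since
some element of $\F_q$ encodes no colouring.

The $k^3$ values $A_{i(a)}x_a$ can be prescribed freely. Hence some matrix passes all tests if and
only if $\Gamma$ is $3$-colourable. A hyperplane contains fewer than $k$ of the vectors $x_a$, so
Lemma~\ref{lem:tests} applies with $h=k$. Both $|V|$ and, for negative instances, the number of
solutions are at most $q^{2k^2}$.

By the time-out argument, an output-polynomial algorithm for $\mathcal{C}$ decides
$3$-colourability of $\Gamma$ in time $q^{O(k^2)}=2^{O(v/k)}$, where the constants do not depend on
$k$. Hard-wiring $\F_q$, we obtain circuits of size $2^{O(v/k)}$ for infinitely many $v$. For large
$k$ this contradicts the hypothesis.
\qed
\end{proof}

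The stronger form of ETH is used because the field orders available in $\mathcal{C}$ may form an
arbitrarily sparse, or undecidable, set.

\section{Conclusion}
\label{sec:conclusion}

We have shown that \MCC{} stays incremental-polynomial in modular closure systems as long as their
projective geometries have bounded rank or bounded order. With planes of order at most $q$, the
best exponent of $N$ is $\Theta(q^2)$ under ETH. Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering
\caption{The exponent $c$ in running times $N^c\poly(\ell)$ for \MCC.}
\label{tab:summary}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Closure systems & Upper bound & Lower bound\\
\hline
distributive \cite{kss,ho} & $1$ & $1$\\
biatomic atomistic convex geometries & $3$ & $1$\\
modular, no projective plane & $3$ & $1$\\
subspace lattices over $\F_q$ & $q^2+q+1$ & $(q+3)/2$ (SETH)\\
subgroup lattices of abelian $p$-groups & $p^2+p+1$ & $\Omega(p^2)$ (ETH)\\
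modular, planes of order at most $q$ & $q^2+q+1$ & $\Omega(q^2)$ (ETH)\\
\hline
\end{tabular}
\end{table}

Some gaps remain. The quadratic lower bound uses lattices that are not atomistic, and we do not
know whether the exponent for vector spaces is linear or quadratic in $q$. Over $\F_2$, it lies
between $5/2$ and $7$ under SETH. We also do not know whether modular closure systems without
projective planes allow polynomial delay. Finally, our algorithm stores all its solutions. Can it
be made to work in polynomial space?

\end{document}
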